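# Counting Instruments: Identification in Almost All Recursive Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which direct effects in a recursive linear model can be computed from covariances when many errors are correlated. The instrumental sets of Brito and Pearl give a sufficient condition, based on d-separation and systems of paths. We show that on almost all diagrams, at all edge densities bounded away from 0 and 1, both requirements can be replaced by a count, and that the count is also necessary. The whole model is identified exactly when no variable has more parents than non-siblings. A second count decides identification for all but a vanishing fraction of the individual coefficients. On a uniformly random diagram, it identifies a positive proportion of the coefficients, while instrumental sets and the half-trek criterion identify a vanishing proportion.

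## 1 Introduction

This paper addresses the Identification problem for linear causal models. We are given an acyclic diagram whose arrows stand for possible direct effects and whose bidirected arcs stand for possibly correlated errors. We ask which of the direct effects are determined by the covariances of the observed variables.

Brito and Pearl [2] proved that the effects of several causes on one variable are identified whenever they admit an *instrumental set*. Later sufficient conditions include the half-trek criterion [7], auxiliary variables [3], determinantal criteria [18] and auxiliary cutsets [13]. None of them is necessary. Algebraic algorithms are either complete with exponential or worse time bounds [5, 8], or restricted to formulas of bounded degree [11]. Efficient complete criteria are known for special classes, such as restricted patterns of confounding [16] and diagrams whose arrows form a tree [10, 17]. These classes contain a vanishing fraction of all diagrams. Random diagrams were examined by simulation in [7]; for probabilities of identification in nonparametric models, see [14].

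We give conditions that are both sufficient and necessary on almost all large diagrams. To our knowledge, they are the first such conditions. The price is that they hold with probability tending to one over the diagram, whereas the theorem of [2] holds for each diagram. On these typical diagrams, the theorem of [2] reaches only $O(\log^2 n)$ of the $n$ variables, and no method can improve on ours by more than $o(n)$ variables.

## 2 Linear Models and Identification

The variables are numbered $1,\dots,n$ in causal order, and $[m]=\{1,\dots,m\}$. The model is $Y=\Lambda^TY+\xi$, where $\Lambda=(\lambda_{uv})$ is strictly upper triangular and the errors $\xi$ have covariance matrix $\Omega$. The diagram imposes $\lambda_{uv}=0$ unless $u\to v$, and $\Omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. Write $\theta=(\Lambda,\Omega)$ and

$$L=(I-\Lambda)^{-1},\qquad \Sigma=L^T\Omega L,\qquad H=L^T\Omega=\Sigma(I-\Lambda).$$

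Thus $\Sigma$ is the covariance matrix of $Y$, and $H_{ju}=\mathrm{Cov}(Y_j,\xi_u)$. *Generic* means outside the zero set of some nonzero polynomial in $\theta$.

We call a coefficient *identified* if it is a rational function of $\Sigma$. This implies identification almost everywhere in the sense of [2]. It is standard that an equivalent condition is the following: for generic complex $\theta$, all complex $\theta'$ with the same $\Sigma$ give the coefficient the same value. We call a coefficient *nonidentified* if, for almost every real $\theta$, infinitely many real values of it are compatible with $\Sigma$.

A variable is identified if the coefficients of all arrows into it are. The model is identified if all its variables are, and then $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$ is determined as well.

As in [7], we eliminate the error covariances. If $\theta'$ gives the same $\Sigma$ and $x=\Lambda-\Lambda'$, then $\Omega'-\Omega=H^Tx+x^TH+x^T\Sigma x$. So the alternatives to $\Lambda$ correspond to the matrices $x$, supported on the arrows, such that

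$$(H^Tx+x^TH+x^T\Sigma x)_{uv}=0\quad\text{for all } u\ne v \text{ not joined by an arc.}\tag{1}$$

The linear part of this system is

$$(H^Tx+x^TH)_{uv}=0\quad\text{for all } u\ne v \text{ not joined by an arc.}\tag{2}$$

A *solution on $[m]$* is an $m\times m$ matrix that satisfies the equations with $u,v\le m$. These equations involve only parameters among the first $m$ variables. A solution restricts to a solution on every shorter initial segment. We write $x_v$ for column $v$, and say that $x$ *vanishes on* $S$ if $x_v=0$ for all $v\in S$.

## 3 Graph Background

Let $pa(v)$, $ch(v)$ and $sib(v)$ be the parents, children and siblings of $v$, where siblings are variables joined by an arc. Put

$$N(v)=[n]\setminus(\{v\}\cup sib(v)),\qquad N^-(v)=N(v)\cap[v-1].$$

For a set $S$, let $\Gamma(S)$ consist of $S$ and all siblings of its members.

**Definition 1** *Fix $\eta>0$. In a* random diagram, *each arrow $u\to v$ and each arc $u\leftrightarrow v$ with $u<v$ is present independently, with its own probability in $[\eta,1-\eta]$. In $G(n,p,q)$, all arrows have probability $p$ and all arcs have probability $q$, and we put $\delta=1-p-q$.*

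The probabilities may depend on $n$. The uniform distribution on diagrams with the given causal order is $G(n,\frac12,\frac12)$. We write *w.h.p.* for "with probability tending to one as $n\to\infty$, uniformly in the edge probabilities".

## 4 Instrumental Variable Methods

An instrumental set [2] for parents $X_1,\dots,X_k$ of a variable $Y$ consists of $k$ non-descendants $Z_1,\dots,Z_k$ of $Y$. Each $Z_i$ must be d-separated from $Y$, by some set $W_i$ of non-descendants, once the $k$ arrows $X_j\to Y$ are deleted. It must also be linked to $Y$ by an unblocked path through $X_i\to Y$, and these paths may intersect only in a restricted way. Theorem 1 of [2] states that the $k$ coefficients are then identified almost everywhere.

The half-trek criterion [7] solves the variables one at a time. To solve $v$, it needs $|pa(v)|$ instruments in $N(v)$, linked to the parents of $v$ by a suitable system of paths. An instrument that is a proper descendant of $v$, or of a sibling of $v$, must have been solved earlier. The resulting formula involves only $v$, the instruments, and their parents.

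Both methods draw the instruments for $v$ from $N(v)$. On typical diagrams, their other requirements are very restrictive.

**Proposition 1** *(i) In a random diagram, w.h.p. only the first $O(\log^2n)$ variables can have a nonempty instrumental set.*

*(ii) For every $\varepsilon>0$, w.h.p. the half-trek criterion solves no variable $v>\varepsilon n$ of $G(n,\frac12,\frac12)$.*

## 5 Counting Instruments

We now regard every member of $N(v)$ as a candidate instrument for $v$, and keep only the number of candidates.

**Definition 2** *A diagram satisfies the* order condition *if $|N(v)|\ge|pa(v)|$ for every $v$. The* excess *of $v$ is $e_v=|N^-(v)|-|pa(v)|$. Put*

$$F(m)=\sum_{v\le m}e_v,\qquad \Phi(m)=F(m)+qm .$$

*The* peak *$m^*$ is the first maximizer of $\Phi$ on $[n]$.*

The name "order condition" comes from econometrics [6]. The number $F(m)$ is the number of covariances minus the number of parameters in the model on $[m]$. The correction $qm$ accounts for free directions that are confined to the last few variables of that model (Lemma 12). The order condition and the peak can both be evaluated in time $O(n^2)$.

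Our main result is the following.

**Theorem 1** *Fix $\varepsilon>0$. W.h.p., $G(n,p,q)$ has the following properties.*

*(a) The model is identified if and only if it satisfies the order condition.*

*(b) The coefficient of every arrow into a variable $v\le m^*-\varepsilon n$ is identified. The coefficient of every arrow into a variable $v\ge m^*+\varepsilon n$ is nonidentified.*

**Corollary 1** *Let $\sigma^2=p(1-p)+q(1-q)$ and $\delta_0=\sigma\sqrt{(\log n)/n}$.*

*(i) W.h.p. the model is identified if $\delta\ge(1+\varepsilon)\delta_0$, and is not identified if $\delta\le(1-\varepsilon)\delta_0$.*

*(ii) The proportion of identified coefficients tends in probability to 1 if $\delta n\to\infty$, and to 0 if $\delta n\to-\infty$.*

*(iii) For the uniform distribution, this proportion converges in law to the maximizer of $W(s)+\sqrt s$ on $[0,1]$, where $W$ is a standard Brownian motion. The limit lies in $(0,1)$ almost surely.*

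A sufficient condition also holds when the edge probabilities are unequal. It covers, for example, an arbitrary diagram in which each possible edge is flipped with probability $\eta$.

**Theorem 2** *Let $\tau=\sqrt n\log n$. In a random diagram, w.h.p. the following holds for all $v\le m\le n$. If $e_y\ge-\tau$ for all $y\le m$, and*

$$\sum_{y=s+1}^m\min(e_y,\tau)\ge n\log^7n\qquad\text{for all } s\le v,$$

*then $v$ is identified.*

Exceptional diagrams do exist. The diagram with $X\to Y$, $X\leftrightarrow Y$ and an isolated third variable satisfies the order condition and is not identified.

The proofs do not solve for the variables one at a time. We count the solutions of (2) over a finite field as variables are added. Solutions of low rank are confined to the most recent variables, and solutions of high rank are eliminated at the rate that the excesses predict. A tangent-space argument then carries the conclusion from (2) to (1).

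## 6 Preliminary Results

### 6.1 Typical Diagrams

Throughout, $n$ is large and $C_0$ is a large constant depending on $\eta$. Put

$$b=2\lceil C_0\log n\rceil,\quad E=b\lceil\sqrt n\rceil,\quad R=bE,\quad \kappa=4bR,\quad w=b^2R,\quad \gamma=\eta^3/2 .$$

Then $E\ll R\ll\kappa\ll w=n^{1/2+o(1)}$, and $Rw=O(n\log^6n)$.

**Lemma 1** *W.h.p. a random diagram satisfies (G1) and (G2), and $G(n,p,q)$ also satisfies (G3).*

*(G1) For all $i,j$ and every interval $J\subseteq[n]$ with $|J|\ge b$, each of the following sets contains at least $\gamma|J|$ elements of $J$:*

- *$sib(j)\setminus ch(i)$;*
- *$sib(j)\cap N(i)$, if $i\ne j$;*
- *$sib(j)\cap sib(i)\cap pa(i)$, if $\max J<i$;*
- *$pa(i)\setminus pa(j)$, if $\max J<i<j$.*

*(G2) If $|S|\ge b$, then $\Gamma(S)$ omits fewer than $b$ variables.*

*(G3) For all $y$, we have $|e_y-\delta(y-1)|\le\frac12\sqrt y\log n$ and $|F(y)-\delta\binom y2|\le n\log n$.*

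**Proof:** In (G1), the elements of $J\setminus\{i,j\}$ belong to the set independently, each with probability at least $\eta^3$. Apply the Chernoff bound and a union bound. Property (G2) fails with probability at most $n^{2b}(1-\eta)^{b^2}$. Property (G3) follows from Hoeffding's inequality. $\square$

### 6.2 Cover Lemma

The next lemma adapts the minrank bound of Golovnev, Regev and Weinstein [9], and its extension to arbitrary fields in [1]. The proof, which follows their method, is in the appendix.

**Lemma 2** *Fix a field, possibly depending on $n$. W.h.p., uniformly in the field, the following holds. Let $M$ be an $n\times n$ matrix of rank at most $r$ whose nonzero off-diagonal entries lie all on arrows or all on arcs. Then the nonzero entries of $M$ can be covered by at most $br$ rows and columns.*

### 6.3 Tangent Lemma

The following lemma holds for every diagram. It compares tangent spaces at two points of a generic fibre, an idea used by Connelly [4] for global rigidity. Let $\mathbf 1_{zv}$ be the matrix with a single 1 in position $(z,v)$.

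**Lemma 3** *Let $A$ be a set of arrows with identified coefficients. Let $\theta$ be generic, let $\theta'$ give the same $\Sigma$, and put $C=(I-\Lambda')^{-1}(I-\Lambda)$. For every arrow $z\to v$ outside $A$, there is a matrix $x^0$, supported on the arrows outside $A$, such that $\mathbf 1_{zv}C-x^0$ satisfies (2).*

**Proof:** Consider the polynomial map $\theta\mapsto(\Sigma,\Lambda_A)$. It takes the same value at $\theta$ and $\theta'$. For generic $\theta$, this value is a smooth point of the closure of the image, and the derivative at $\theta$ maps onto the tangent space there. So the image of the derivative at $\theta'$ is contained in the image of the derivative at $\theta$.

Apply this to the direction of $\lambda'_{zv}$. We obtain a direction $(x^0,\Omega^0)$ at $\theta$ with $x^0_A=0$ and

$$\Sigma\mathbf 1_{zv}L'+(\Sigma\mathbf 1_{zv}L')^T=\Sigma x^0L+(\Sigma x^0L)^T+L^T\Omega^0L .$$

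Multiply by $(I-\Lambda)^T$ on the left and by $I-\Lambda$ on the right. For $x=\mathbf 1_{zv}C-x^0$, this gives $H^Tx+x^TH=\Omega^0$, which implies (2). $\square$

### 6.4 Reduction Modulo a Prime

Lemma 3 leads us to solutions of (2) with slightly altered supports. A *pattern* is a pair $\pi=(A,B)$ of sets of matrix positions, where:

- $A$ is empty, a single position, or $J\times J$ for an interval $J$ with $\min J>R$;
- $B$ is empty or equals $B_{zv}=\{(z,y):y\ge v\}$ for some $z<v$.

There are at most $n^5$ patterns. A *$\pi$-solution* is a solution of (2) supported on $B$ and on the arrows outside $A$. For a given pattern, put

$$P_y=\{j\in pa(y):(j,y)\notin A\},\qquad f_y=\min(|N^-(y)|-|P_y|,\,E),$$

and let $\beta_y\in\{0,1\}$ be the number of positions of $B$ in column $y$.

Let $k_\pi(s,m)$ be the generic dimension of the space of $\pi$-solutions on $[m]$ that vanish on $[s]$, where $[s]$ is empty for $s\le0$. We omit $\pi$ when $A=B=\emptyset$, and put

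$$g(m)=k(m-w,m).$$

Counting unknowns and equations gives, for $0\le s\le m$,

$$k(0,m)\ge k(0,s)+F(s)-F(m).\tag{3}$$

Now choose a prime $\ell$ uniformly from those in $[n^{20},2n^{20}]$, independently of the diagram. Give all free parameters, including the diagonal of $\Omega$, independent uniform values in $\mathbb F_\ell$.

**Lemma 4** *W.h.p. all the solution spaces above have dimension $k_\pi(s,m)$ over $\mathbb F_\ell$.*

**Proof:** Fix the diagram. There are $O(n^7)$ coefficient matrices. In each, choose a largest minor that is a nonzero polynomial. It has degree at most $n^3$ and integer coefficients of size $2^{O(n^3)}$. So it vanishes identically modulo only $O(n^3)$ of the more than $n^{19}$ available primes. For the other primes, it vanishes at the random point with probability at most $n^3/\ell$, by the Schwartz–Zippel lemma. A union bound completes the proof. $\square$

### 6.5 Rank Lemmas

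**Lemma 5** *W.h.p. the following hold over $\mathbb F_\ell$, and hence also for generic complex parameters.*

*(R1) If $a\neq0$ has at most $\kappa$ nonzero entries, then for every $i$ the vector $a^TH$ has more than $\kappa$ nonzero entries in $[w]\setminus ch(i)$.*

*(R2) Let $z<v\le n-w/2$ and $e_v\ge-5E$. If $a\ne0$ is supported on $pa(v)\cup\{z\}$, then $a^TH$ has more than $\kappa$ nonzero entries in $N(v)\cap[v+w/2]$.*

*(R3) For every pattern, every $y>R$, and every $Z$ with $P_y\subseteq Z\subseteq[y-1]$ and $|Z\setminus P_y|\le3E$,*

$$\operatorname{rank}H[Z,N^-(y)]\ge\min(|N^-(y)|,\,|Z|-2E).$$

**Proof:** Fix $\ell$, $\Lambda$, and a diagram satisfying (G1) and (G2). For a fixed vector $\alpha$ with support $S$, the vector $\Omega\alpha$ is uniform among the vectors supported on $\Gamma(S)$. Indeed, the coordinates in $\Gamma(S)\setminus S$ are nonzero linear forms in disjoint sets of variables. Each coordinate $i\in S$ contains $\Omega_{ii}$, which occurs in no other coordinate.

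We also use that $a^TH=(\Omega\alpha)^T$ for $\alpha=La$, and that at most $\ell^{2j}$ vectors have at most $j$ nonzero entries.

For (R1), property (G1) shows that $\Gamma(S)$ contains at least $\gamma w$ elements of $[w]\setminus ch(i)$. The failure probability for a given $i$ is therefore at most $\ell^{2\kappa}\ell^{2\kappa-\gamma w}$.

For (R2), let $T=N(v)\cap[v+w/2]$. By (G1), $|T|\ge|pa(v)|-5E+\gamma w/2$. A given $a$ fails with probability at most $\ell^{2\kappa-|T\cap\Gamma(S)|}$. At most $\ell^{2b}$ choices have $|S|<b$, and for them $|T\cap\Gamma(S)|\ge\gamma w/2$ by (G1), since $v\notin S$. There are at most $\ell^{|pa(v)|+1}$ other choices, and for them $|T\cap\Gamma(S)|\ge|T|-b$ by (G2). The total is at most $\ell^{-\gamma w/4}$.

For (R3), fix $Z$ and a set $T\subseteq N^-(y)$ whose size is the claimed rank. Let $\alpha\ne0$ have support $S\subseteq T$. Principal submatrices of $L$ are invertible, so $H\alpha=L^T\Omega\alpha$ is zero on $Z$ with probability at most $\ell^{-|Z\cap\Gamma(S)|}$. The set $P_y$ contains all but at most one element of $pa(y)\cap[R]$, so $|Z\cap\Gamma(S)|\ge\gamma R-1$. If $|S|\ge b$, then also $|Z\cap\Gamma(S)|\ge|Z|-b$. Hence $H[Z,T]$ has dependent columns with probability at most $\ell^{2b+1-\gamma R}+\ell^{b-2E}$. There are at most $\ell^E$ choices of $Z$.

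The remaining union bounds range over polynomially many cases. Finally, all three properties are lower bounds on ranks of submatrices of $H$, so they pass to generic parameters. $\square$

**Lemma 6** *Assume (G2). If every member of $P$ has at least $3b$ siblings in $T$, then generically $\operatorname{rank}H[P,T]\ge\min(|P|,|T|-b)$.*

**Proof:** Shrink $P$ so that $|P|\le|T|-b$. Take $\Lambda=0$ and a random $\Omega$ over $\mathbb F_\ell$. As above, the expected number of nonzero $\alpha$ supported on $P$ with $(\Omega\alpha)_T=0$ is at most $\ell^{2b-3b}+\ell^{|P|-(|T|-b+1)}<1$. So some maximal minor is a nonzero polynomial. $\square$

Suppose that $e_y\ge-5E$ for all $y\le m$. Given the earlier columns of a solution, column $y$ ranges over a space of dimension at most $R$. This is trivial for $y\le R$ and follows from (R3) for $y>R$. Thus

$$g(m)\le Rw.\tag{4}$$

From now on we work on the event that the conclusions of Lemmas 1, 4 and 5 hold, and that Lemma 2 holds over both $\mathbb C$ and $\mathbb F_\ell$. Probabilities and expectations are not conditioned on this event.

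**Lemma 7** *Let $m\ge w$, and let $e_y\ge-5E$ for all $y\le m$. Let $x$ be either a $\pi$-solution on $[m]$ over $\mathbb F_\ell$, or a complex solution of (1) on $[m]$ at generic parameters. If $\operatorname{rank}x\le R$, then $x$ vanishes on $[m-w/2]$.*

**Proof:** Let $t=0$ in the first case and $t=1$ in the second. The $m\times m$ matrix $M=H^Tx+x^T(H+t\Sigma x)$ has rank at most $2R$, and is supported on the arcs and the diagonal. Let $z$ be the row of $B$, if there is one. Apply Lemma 2 to $M$, and to $x$ with row $z$ set to zero. We obtain $S\subseteq[m]$ with $|S|\le\kappa$ such that $M[U,U]=x[U,U]=0$, where $U=[m]\setminus S$. With $X=x[S,U]$, $K=H[S,U]$ and $V=\Sigma[S,S]$, this gives

$$K^TX+X^TK+tX^TVX=0.\tag{5}$$

By (R1), $K$ has full row rank, even after the columns in any one set $ch(i)$ are removed.

We claim that $\ker K\subseteq\ker X$. For $t=0$, this follows from (5) because $K^T$ is injective. For $t=1$, equation (5) says that $(K+VX)^TV^{-1}(K+VX)=K^TV^{-1}K$. The right side has rank $|S|$ and kernel $\ker K$. So $\ker(K+VX)=\ker K$, and the claim follows.

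Each row of $X$ is therefore a combination of the rows of $K$. A row $i\ne z$ is zero outside $ch(i)$, so it is zero. If row $z$ remains, then $t=0$, and (5) reads $K_z^TX_z+X_z^TK_z=0$ for the rows $K_z\neq0$ and $X_z$. As $\ell$ is odd, $X_z=0$. Thus $x$ vanishes on $U$.

For $v\le m-w/2$, the equations now show that $x_v^TH$ is zero on $N(v)\cap U$. By (R2), $x_v=0$. $\square$

## 7 Proof of Theorems 1 and 2

### 7.1 Adding One Variable

Fix a pattern $\pi$. Let $\mathcal F_y$ be generated by $\ell$ and by the edges and parameter values within $[y]$. Let $\mathcal G_y$ be the event that (R3) holds for $\pi$ and $y$. It depends only on $\mathcal F_{y-1}$ and on which edges join $y$ to earlier variables. For a $\pi$-solution $x$ on $[y-1]$ over $\mathbb F_\ell$, let $\operatorname{ext}(x)$ be the number of its extensions to $[y]$.

**Lemma 8** *If $x$ is determined by $\mathcal F_{y-1}$ and has rank greater than $R$, then*

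$$\mathbb E\left[\mathbb 1_{\mathcal G_y}\,\ell^{\,f_y-\beta_y}\operatorname{ext}(x)\mid\mathcal F_{y-1}\right]\le1+1/n .$$

**Proof:** Write $S=sib(y)\cap[y-1]$, $N=N^-(y)$, $P=P_y$ and $a=Lx$. The matrix $a$ is strictly upper triangular and has rank greater than $R$. The new equations are

$$\sum_jH_{ju}x_{jy}+\sum_{j\in S}\Omega_{jy}a_{ju}=0,\qquad u\in N.$$

Let $\mathcal T$ and $\mathcal U$ be the row spaces of $H[P,N]$ and $a[S,N]$. Given the new edges, the average of $\operatorname{ext}(x)$ over the values $\Omega_{jy}$ is at most $\ell^{|P|+\beta_y-\dim(\mathcal T+\mathcal U)}$. On $\mathcal G_y$ we have $\dim\mathcal T\ge|P|+f_y-3E$. It therefore suffices to prove that

$$\Pr\left[\mathcal G_y\text{ and }\dim(\mathcal T+\mathcal U)<|P|+f_y\mid\mathcal F_{y-1}\right]\le3e^{-cR}\tag{6}$$

for some $c=c(\eta)>0$, because $3e^{-cR}\ell^{3E}\le1/n$ when $C_0$ is large. Each of the following three steps excludes an event of probability at most $e^{-cR}$, by the Chernoff bound for sequential trials.

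First, fix $R$ independent rows of $a$. At least $\eta R/2$ of them lie in $S$.

Second, reveal whether $u\in S$ for $u=1,2,\dots$ in turn. By triangularity, column $u$ of $a[S,\cdot]$ is known before $u$ is examined. Call $u$ *new* if this column is outside the span of the earlier columns indexed by $N$. The new columns span all columns, so there are at least $\eta R/2$ of them. Each new index falls in $N$ with conditional probability at least $\eta$, and then raises the rank of $a[S,N]$. Hence $\dim\mathcal U\ge\eta^2R/4$.

Third, given $S$, reveal in turn whether $j\in P$, for the indices $j<y$ with $(j,y)\notin A$. Call $j$ *dependent* if $H[j,N]$ lies in the span of $\mathcal U$ and the rows already selected. Suppose the event in (6) occurs. The number of dependent indices in $P$ is then

$$|P|+\dim\mathcal U-\dim(\mathcal T+\mathcal U)>\eta^2R/4-E\ge\eta^2R/8 .$$

Fewer than $3E$ dependent indices lie outside $P$. Otherwise we could add $3E$ of them to $P$, and (R3) would give $\dim(\mathcal T+\mathcal U)\ge\min(|N|,|P|+E)=|P|+f_y$. But each dependent index falls outside $P$ with conditional probability at least $\eta$, and $E=o(R)$. So this outcome has probability at most $e^{-cR}$. $\square$

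### 7.2 Solutions of the Linear Equations

The first lemma limits how long a solution can survive.

**Lemma 9** *W.h.p. the following holds for all patterns $\pi$ and all $w\le s\le m\le n$. Suppose that $e_y\ge-5E$ for all $y\le s$. Suppose also that, generically, some $\pi$-solution on $[m]$ has first nonzero column $s-w+1$. Then*

$$\sum_{y=s+1}^m(f_y-\beta_y)\le g(s)-k_\pi(s,m)+w+1 .$$

**Proof:** For $y\ge s$, let $X_y$ count the $\pi$-solutions on $[y]$ over $\mathbb F_\ell$ that vanish on $[s-w]$ and whose restriction to $[s]$ has rank greater than $R$. By Lemma 8, the random variable

$$\frac{X_m}{\max(X_s,1)}\prod_{y=s+1}^m\mathbb 1_{\mathcal G_y}\ell^{\,f_y-\beta_y}$$

has expectation at most $(1+1/n)^n<3$. By Markov's inequality, w.h.p. it is at most $\ell$ for all $\pi,s,m$.

By Lemma 4, a solution with the stated first column also exists over $\mathbb F_\ell$. By Lemma 7, it is counted in $X_m$. So is its sum with any solution that vanishes on $[s]$. Hence $X_m\ge\ell^{k_\pi(s,m)}$. Also $X_s\le\ell^{g(s)+w}$, since $B$ adds at most $w$ unknowns to the last $w$ columns. Taking logarithms gives the claim. $\square$

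The second lemma gives nonidentification.

**Lemma 10** *W.h.p. the following holds for all $v>w$. Suppose that each $y\ge v$ satisfies one of these conditions:*

*(i) $e_y\le-3E$;*

*(ii) $e_y<E$, $e_u\ge-5E$ for all $u<y$, and $k(0,y-1)>g(y-1)+R$.*

*Then the coefficient of every arrow $z\to v$ is nonidentified.*

**Proof:** Take $A=\{(z,v)\}$ and $B=\emptyset$. We show that for every $y\ge v$,

$$k_\pi(0,y)\le k_\pi(0,y-1)+|P_y|-|N^-(y)|.\tag{7}$$

In case (i), $H[P_y,N^-(y)]$ has rank $|N^-(y)|$ by (R3), which gives (7).

In case (ii), $f_y=|N^-(y)|-|P_y|$, and $d=k_\pi(0,y-1)$ is at least $g(y-1)+R$. We count over $\mathbb F_\ell$. By Lemma 7, at most $\ell^{g(y-1)}$ solutions on $[y-1]$ have rank at most $R$. By (R3), each has at most $\ell^{3E-f_y}$ extensions. By Lemma 8 and Markov's inequality, the other solutions have at most $\frac12\ell^{d-f_y+1}$ extensions in total, outside an event of probability $4/\ell$. This bound permits a union over $z,v,y$. There are thus fewer than $\ell^{d-f_y+1}$ solutions on $[y]$, which gives (7).

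Summing (7) and using (3),

$$k_\pi(0,n)\le k(0,v-1)+F(v-1)-F(n)-1<k(0,n).$$

So generically (2) has a solution $x$, supported on the arrows, with $x_{zv}\ne0$. The direction $(x,-H^Tx-x^TH)$ lies in the kernel of the derivative of $\theta\mapsto\Sigma$. Near a generic real $\theta$, this derivative has constant rank, so the direction is tangent to a curve in the fibre. The coefficient $\lambda_{zv}$ varies along that curve. $\square$

### 7.3 From Linear Equations to Identification

**Lemma 11** *(i) Let $J$ be an interval with $\min J>b$. Suppose that, for each arrow $z\to v$ with $v\in J$, generically all $(\emptyset,B_{zv})$-solutions on $[n]$ vanish on $[\max J]$. Then the coefficients of the arrows within $J$ are identified.*

*(ii) Let $t\ge w$, and let $e_y\ge-5E$ for all $y\le t$. Let $A$ be empty, or a block $J\times J$ with $\min J>t$ whose arrows have identified coefficients. Suppose that, for each arrow $z\to v$ with $v\le t$, generically all $(A,B_{zv})$-solutions on $[n]$ vanish on $[t]$. Then every variable in $[t-w]$ is identified.*

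**Proof:** Take $\theta,\theta'$ and $C$ as in Lemma 3. The matrix $C$ is upper triangular with unit diagonal. Let $b<v<y$, with $v,y\in J$ in case (i) and $y\le t$ in case (ii). By (G1), there is $z\in pa(v)\setminus pa(y)$. The solution $\mathbf 1_{zv}C-x^0$ from Lemma 3 has the pattern in question, and its $(z,y)$ entry is $C_{vy}$. Therefore $C_{vy}=0$.

In case (i), $C[J,J]$ is the identity. Since $I-\Lambda=(I-\Lambda')C$ and all three matrices are triangular, $\Lambda[J,J]=\Lambda'[J,J]$.

In case (ii), the restriction of $\Lambda-\Lambda'=(I-\Lambda')(I-C)$ to $[t]$ has rank at most $b$. It solves (1), so Lemma 7 applies. $\square$

**Proof of Theorem 2:** The hypothesis with $s=v$ implies $m\ge v+2w$. Put $t=v+w$ and consider a pattern with $A=\emptyset$. If some solution did not vanish on $[t]$, then Lemma 9 and (4) would give $s\le v+2w$ with

$$\sum_{y=s+1}^m\min(e_y,E)\le Rw+w+1+n=O(n\log^6n).$$

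By hypothesis, the left side is at least $n\log^7n-2wE$, a contradiction. Now apply Lemma 11(ii). $\square$

In the rest of the proof of Theorem 1, the diagram is $G(n,p,q)$. Suppose that $\delta>0$, and put $\delta'=\min(\delta,\tau/(2n))$. By (G3), $e_y\ge-\tau$ and $\min(e_y,\tau)\ge e_y-(\delta-\delta')(y-1)$. Summing, and using (G3) again,

$$\sum_{y=s+1}^n\min(e_y,\tau)\ge\tfrac12\delta'(n-1)(n-s)-2n\log n.\tag{8}$$

### 7.4 Identification of the Whole Model

We prove Theorem 1(a) and Corollary 1(i).

The order condition is necessary in every diagram. If $|N(v)|<|pa(v)|$, choose $x_v\ne0$ supported on $pa(v)$ with $x_v^TH$ zero on $N(v)$, and let all other columns be zero. Every multiple of $x$ solves (1).

We use the moderate-deviation form of the de Moivre–Laplace theorem. Consider a difference of two independent binomials with variance $(1+o(1))\sigma^2n$, and fix $c>0$. The probability that it lies at least $(c+o(1))\sigma\sqrt{n\log n}$ below its mean is $n^{-c^2/2+o(1)}$. Each single value in that range has probability at most $n^{-1/2-c^2/2+o(1)}$.

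Suppose that $\delta\le c\delta_0$ for a fixed $c\in(0,1)$. The excesses of the last $\lfloor\sqrt n\rfloor$ variables are independent, and each is below $-\sqrt n$ with probability at least $n^{-c^2/2-o(1)}$. W.h.p. this happens for one of them. That variable violates the order condition, so both sides of (a) are false.

Now suppose that $\delta\ge0.9\,\delta_0$. By (8) and Theorem 2, every variable is identified outside the set $U$ of the last $\lceil\sqrt n\log^8n\rceil$ variables. Call $v\in U$ *poor* if $e_v<2n^{0.1}$. The expected number of poor variables is at most $n^{0.095+o(1)}$, so w.h.p. there are at most $n^{0.1}$. The expected number of $v\in U$ with $0\le|N(v)|-|pa(v)|<2n^{0.1}$ is at most $n^{-0.305+o(1)}$, so w.h.p. there are none.

Assume the order condition. Treat the variables of $U$ that are not poor in increasing order, and then the poor ones. When $v$ is reached, the set $T$ of members of $N(v)$ already identified satisfies $|T|\ge|pa(v)|+n^{0.1}$. Equation (1) says that $x_v^TH$ is zero on $T$. By (G1) and Lemma 6, $x_v=0$. This proves (a).

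If $\delta\ge(1+\varepsilon)\delta_0$, a union bound gives $e_v\ge0$ for all $v\in U$, w.h.p. The other variables are identified, so they satisfy $|N(v)|\ge|pa(v)|$ too. This completes Corollary 1(i).

### 7.5 Identification of Individual Coefficients

We prove Theorem 1(b) in three ranges of $\delta$.

**Case 1: $\delta\ge(\log^8n)/n$.** By (8) and Theorem 2, all $v\le(1-\varepsilon)n$ are identified. By (G3), $m^*>(1-\varepsilon)n$, so the second assertion of (b) is vacuous.

**Case 2: $\delta\le-(\log^8n)/n$.** By (G3), $m^*<\varepsilon n$, so the first assertion is vacuous. Let $y\ge\varepsilon n$ with $e_y>-3E$. By (G3), $e_y<E$ and $e_u\ge-5E$ for all $u<y$. By (3), (G3) and (4),

$$k(0,y-1)\ge-F(y-1)>Rw+R\ge g(y-1)+R.$$

So Lemma 10 applies to every $v\ge\varepsilon n$.

**Case 3: $|\delta|\le(\log^8n)/n$.** Here $|e_y|\le E/2$ for all $y$. We need a precise form of (4) and two facts about the peak. Both lemmas are proved in the appendix.

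**Lemma 12** *In Case 3, w.h.p. $|g(m)-qm|\le n^{0.9}$ for all $m$.*

**Lemma 13** *In Case 3, w.h.p. the following hold.*

*(i) $\Phi(m^*)-\Phi(y)\ge n^{0.95}$ for all $y\ge m^*+\varepsilon n-1$.*

*(ii) If $m^*>\varepsilon n$, there are $u$ and $m$ with $m^*-\varepsilon n/2\le u<m\le n$ and*

$$\Phi(m)-\max_{s\le u}\Phi(s)\ge m-u+n^{0.95}.$$

Let $y\ge m^*+\varepsilon n$. By (3) and these two lemmas,

$$k(0,y-1)\ge g(m^*)+F(m^*)-F(y-1)\ge g(y-1)+n^{0.95}-2n^{0.9}.$$

Lemma 10 now gives the second assertion of (b).

For the first assertion, we may assume $m^*>\varepsilon n$. The added positions $B_{zv}$ cost one unknown for each variable after $v$. When $v$ is early, this cost may exceed the available excess. We therefore first identify a short block near the peak, and then use its coefficients as additional data.

Take $u$ and $m$ from Lemma 13(ii), and put $h=\lceil n^{0.6}\rceil$ and $J=(u-2h,u-h]$. Consider a pattern $\pi=(\emptyset,B_{zv})$ with $v\in J$, and suppose that some solution does not vanish on $[\max J]$. Then Lemma 9 applies with some $s\le u-w$. Here $f_y=e_y$ and $k_\pi(s,m)\ge g(m)$. With Lemma 12, we get

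$$\Phi(m)-\Phi(s)\le(m-v+1)+2n^{0.9}+w+1\le m-u+3n^{0.9}.$$

This contradicts the choice of $u$ and $m$. By Lemma 11(i), the coefficients within $J$ are identified.

Next put $t=u-2h-w$, and consider a pattern $(J\times J,B_{zv})$ with $v\le t$. We have $f_y\ge e_y$ for all $y$. By (G1), each of the last $\lfloor h/3\rfloor$ variables $y$ of $J$ has at least $\gamma h/2\ge2E$ parents in $J$. For these variables, $f_y=E\ge e_y+E/2$. So for every $s<\min J$,

$$\sum_{y=s+1}^{\max J}(f_y-\beta_y)\ge\lfloor h/3\rfloor\frac E2-O(n\log^8n)\ge n^{1.1}>g(s)+w+1 .$$

By Lemma 9, all solutions with this pattern vanish on $[t]$. By Lemma 11(ii), all variables up to $t-w$ are identified. Since $t-w\ge m^*-\varepsilon n$, Theorem 1 is proved. $\square$

### 7.6 Consequences

**Proof of Corollary 1(ii) and (iii):** W.h.p. the number of arrows into $[m]$ is $pm^2/2+o(n^2)$ for all $m$. By Theorem 1(b), the proportion of identified coefficients is therefore $(m^*/n)^2+o(1)$ in probability. The limit of $m^*/n$ is found in Cases 1 and 2 and in the proof of Lemma 13. For $p=q=\frac12$, it is the maximizer of $W(t^2)+t$, and we substitute $s=t^2$. By the law of the iterated logarithm, almost surely neither endpoint is the maximizer. $\square$

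**Proof of Proposition 1:** (i) Let $z$ belong to an instrumental set for $y$. If $z>b$, then (G1) gives $a\in sib(y)\cap sib(z)\cap pa(z)$. No conditioning set blocks both $z\leftarrow a\leftrightarrow y$ and $z\leftrightarrow a\leftrightarrow y$. So all instruments lie in $[b]$, and at most $b$ arrows are deleted. If $y>b^2$, then (G1) gives $a\in sib(z)\cap sib(y)\cap pa(y)$ whose arrow into $y$ is kept. No set blocks both $z\leftrightarrow a\to y$ and $z\leftrightarrow a\leftrightarrow y$. Hence $y\le b^2$.

(ii) By (G1), for every $v$, each $u>b$ is a child of a sibling of $v$. So an instrument outside $[b]$ must have been solved earlier. Put $m=\lfloor\varepsilon n\rfloor$. Suppose that some variable beyond $m-w$ is solved, and let $v$ be the first one solved. Its instruments lie in $[m-w]$. If $v>m$, this forces $e_v\ge\gamma w$, contrary to (G3).

Thus $m-w<v\le m$, and $v$ is identified in the model on $[m]$, whose diagram is $G(m,\frac12,\frac12)$. By Theorem 1(b), outside an event of probability $o(1)$, the peak of that diagram is at least $(1-\varepsilon')m$, for any fixed $\varepsilon'>0$. The limiting probability of this tends to 0 with $\varepsilon'$, by the limit law above. $\square$

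## 8 Conclusion

On almost all dense recursive diagrams, identification is decided by the number of candidate instruments. The separation and path conditions of instrumental sets, and the ordering condition of the half-trek criterion, are not needed there.

Three questions remain open. Theorem 1(b) does not classify the $o(n)$ variables nearest the peak. Our proof shows that rational formulas exist, but gives no efficient way to construct them. Finally, sparse random diagrams are not covered.

## Appendix

**Proof of Lemma 2:** We use the theorem of [15]: over any field, $a$ polynomials of degree at most $d$ in $k$ variables have at most $\binom{ad+k}{k}\le(ad+1)^k$ zero patterns.

Suppose that $M$ has no such cover. By König's theorem, it has more than $br$ nonzero entries in distinct rows and columns. Among the square submatrices with a transversal of nonzero entries, choose $M'$ to maximize the ratio of its size $t$ to its rank $r'$. Then $t/r'>b$. Let $s$ be the number of nonzero entries of $M'$.

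Any $i$ rows of $M'$ have rank at least $ir'/t$, since together with their matched columns they form a competing submatrix. Sort the rows by increasing number of nonzero entries, and choose a basis greedily. At least $ir'/t$ of the first $i$ rows are chosen. Summation by parts shows that the basis has at most $sr'/t\le s/b$ nonzero entries. The same holds for columns. Every row has a nonzero entry in a basis column, so $t\le s/b$, and hence $s\ge b^2$.

The positions of the nonzero entries of the two bases can be chosen in at most $(n^2+1)^{2s/b}$ ways. They determine the index sets of $M'$, and the index sets $S$ and $T$ of its row and column bases. Moreover,

$$M'=M'[\cdot,T]\,M'[S,T]^{-1}M'[S,\cdot].$$

So the entries of $\det(M'[S,T])\,M'$ are polynomials of degree at most $n+1$ in at most $2s/b$ variables. Altogether, there are at most $n^{12s/b}$ possible supports for $M'$.

Each support has at least $s-t\ge s/2$ off-diagonal positions, so it requires at least $s/4$ specified edges. The failure probability is thus at most $2\sum_{s\ge b^2}n^{12s/b}(1-\eta)^{s/4}=o(1)$. $\square$

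**Proof of Lemma 12:** Let $m<n^{2/3}$, and consider the last $w$ columns in their natural order. By (G1) and Lemma 6, a column $v>b^2$ contributes at most $|e_v|+b$ to the dimension. The first $b^2$ columns contribute at most $b^4$. By (G3), $g(m)\le n^{5/6+o(1)}$, which suffices.

Now let $m\ge n^{2/3}$ and $\rho=1-q$. For $v=m-w+i$ with $1\le i\le w$, put

$$d_v=\big(|pa(v)|-|N(v)\cap[m-w]|\big)/\rho .$$

These numbers are independent of each other and of the arcs inside $(m-w,m]$. Sort them as $c_1\le\dots\le c_w$, breaking ties by index, and let $v_1,\dots,v_w$ be the corresponding variables. Put

$$T_j=N(v_j)\cap\big([m-w]\cup\{v_1,\dots,v_{j-1}\}\big).$$

By Hoeffding's inequality, w.h.p. for all $m$ and $j$,

$$|pa(v_j)|-|T_j|=\rho(c_j-j)+O(b\sqrt w).$$

If a solution vanishes on $[m-w]$ and on $v_1,\dots,v_{j-1}$, then $x_{v_j}^TH$ is zero on $T_j$. So Lemma 6 bounds $g(m)$ from above. For a lower bound, count unknowns and equations for the solutions supported on the columns $v_j$ with $j>w/2$. We obtain

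$$\rho\sum_{j>w/2}(c_j-j)-O(bw^{3/2})\le g(m)\le\rho\sum_{j}(c_j-j)_++O(bw^{3/2}).\tag{9}$$

The variable $d_v$ has mean $i+O(\log^8n)$ and variance $2qm/\rho+O(w)$. Let $Z$ be normal with mean 0 and variance $2qm/\rho$. Put $\psi(t)=\mathbb E(Z-t)_+$ and $\nu(t)=\#\{j:c_j\le t\}$. The Berry–Esseen theorem and Hoeffding's inequality give, w.h.p. for all $m$ and $t$,

$$\nu(t)=\int_0^w\Pr[i+Z\le t]\,di+O(\Delta)=t+\psi(t)-\psi(w-t)+O(\Delta),$$

where

$$\Delta=w^2/m+w(\log^8n)/\sqrt m+b\sqrt w\le n^{1/3+o(1)}.$$

Note that $\psi(t)=o(1)$ for $t\ge w/4$. It follows that $c_j\le j+O(\Delta)$ for $j\le w/2$, and that $c_j\ge j-O(\Delta)$ for $j>w/2$. So the two sums in (9) differ by $O(w\Delta)$.

For $t\ge0$, we have $\min(t,w)-\nu(t)=\psi(|w-t|)-\psi(t)+O(\Delta)$. Since w.h.p. $c_w\le2w$ for all $m$,

$$\sum_j(c_j-j)_+=\int_0^{2w}\big(\min(\lfloor t\rfloor,w)-\nu(t)\big)_+dt=2\int_0^\infty\psi(t)\,dt+O(w\Delta).$$

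Finally, $2\int_0^\infty\psi=\mathbb E[Z_+^2]=qm/\rho$. Hence $|g(m)-qm|\le n^{5/6+o(1)}$. $\square$

**Proof of Lemma 13:** By passing to subsequences, we may assume that $q\to q_0$ and $\delta n\to c\in[-\infty,\infty]$. The excesses are independent, and $e_v$ has variance $\sigma^2(v-1)$, where $\sigma^2\to2q_0(1-q_0)$. By the functional central limit theorem,

$$\frac1n\left(\Phi(\lfloor tn\rfloor)-\delta\binom{\lfloor tn\rfloor}2\right)\ \Longrightarrow\ \sqrt{q_0(1-q_0)}\,W(t^2)+q_0t .$$

If $c=-\infty$, then $m^*/n\to0$, (i) holds, and (ii) is vacuous. If $c=+\infty$, then $m^*/n\to1$, (i) is vacuous, and (ii) holds with $u=\lceil(1-\varepsilon/2)n\rceil$ and $m=n$.

Let $c$ be finite. By Skorokhod's representation theorem, we may assume that almost surely $\Phi(\lfloor tn\rfloor)/n$ converges uniformly to

$$X(t)=\sqrt{q_0(1-q_0)}\,W(t^2)+q_0t+ct^2/2 .$$

A continuous Gaussian process on $[0,1]$ whose increments have nonzero variance almost surely has a unique maximizer $t^*$ [12, Lemma 2.6]. So $m^*/n\to t^*$, and (i) follows.

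For (ii), we may assume $t^*\ge\varepsilon$. Let $M(t)=\max_{s\le t}X(s)$. For each $t>0$, the law of the iterated logarithm gives $X(t)<M(t)$ almost surely. By Fubini's theorem, the closed set $\{X=M\}$ has measure zero, and $M$ is locally constant outside it.

On $[t^*-\varepsilon/4,t^*]$ the function $M$ is not constant, so it is not Lipschitz there. Choose $t_1<t_2$ in this interval with $M(t_2)-M(t_1)>2(t_2-t_1)$. After decreasing $t_2$, we may assume that $X(t_2)=M(t_2)$. Then $u=\lfloor t_1n\rfloor$ and $m=\lfloor t_2n\rfloor$ satisfy (ii) for all large $n$. $\square$
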